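\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}

\title{The Critical Mixture Rate of Deep Conservative Policy Iteration\\ with a Linear Critic and Long Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Conservative Policy Iteration (DCPI) mixes each greedy policy into the previous policy, and small mixture rates have been observed to buy stability at the price of speed. We determine how small the rate must be in the worst case. We study an idealized DCPI with an exact actor. Its critic is fitted by exact least squares on $p\geq2$ non-degenerate linear features, from replayed episodes of length at most $L$. For a discount $\gamma$, an exploration rate $\varepsilon<1-\gamma^2$ and any fixed buffer length, the largest cap on the rate that keeps the critic bounded on every such problem is
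\[
(1+o(1))\,\frac{\ln\big((1-\varepsilon)/\gamma^2\big)}{(p-1)L}\qquad\text{as } L\to\infty .
\]
Stability below this value holds whatever the size of the problem and the conditioning of the features. Above it, we construct problems on which the critic grows exponentially. We also show that, with fresh data, the adaptive Adamax rate of DCPI can diverge with two actions and two features.
\end{abstract}

\section{Introduction}

Many deep Reinforcement Learning (RL) algorithms alternate a regression onto Bellman targets with a greedy step. The regression uses data that the agent gathers itself, so each change of policy also changes the norm in which the critic is fitted. A standard response to the resulting instability is to move the policy slowly. Conservative Policy Iteration (CPI)~\cite{kakade} does so by mixing the greedy policy into the current one at a small rate.

Vieillard, Pietquin and Geist~\cite{dcpi} combined this mixture with one-step backups and a replay buffer, and called the result DCPI. Without approximation, their analysis gives linear convergence for all rates bounded away from zero. With neural networks, they observe on Cartpole that small constant rates stabilize learning and slow it down. They propose adaptive rates to ease this dilemma, and leave the search for a better trade-off to future work.

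In this paper, we locate the worst-case limit of that trade-off for an idealized DCPI with a linear critic, an exact actor and no sampling noise. Take $p\geq2$ non-degenerate features, episodes of length at most $L$, and $\lambda=\ln((1-\varepsilon)/\gamma^2)>0$. We show that the critical rate is asymptotic to $\lambda/((p-1)L)$ as $L$ grows, the other parameters being fixed. So the mixture does stabilize the critic, but a rate that is safe on all problems must shrink with the effective horizon, the episode length and the number of features. To our knowledge, no critical mixture rate had been identified before, even up to constants.

Sec.~\ref{sec:back} fixes notations and Sec.~\ref{sec:model} derives the scheme we study. Sec.~\ref{sec:rate} gives the stability bound and the matching example, and Sec.~\ref{sec:adapt} turns to adaptive rates. Proofs are in the Appendix.

\section{Background and notations}\label{sec:back}

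We work with a finite episodic Markov Decision Process (MDP), with start distribution $\mu$, rewards $|r(s,a)|\leq R$ and discount $\gamma\in(0,1)$. The kernel $P(\cdot|s,a)$ is a sub-probability, whose missing mass ends the episode. For a policy $\pi$, we write
\[
P_\pi q(s,a)=\sum_{s',a'}P(s'|s,a)\pi(a'|s')q(s',a'),\qquad T_\pi q=r+\gamma P_\pi q .
\]
We denote by $\gr q$ any policy that is greedy for $q$. For $\varepsilon\in[0,1)$, the policy $\pi^\varepsilon$ plays a uniform action with probability $\varepsilon$, and follows $\pi$ otherwise.

Let $d_\pi(s,a)$ be the expected number of visits to $(s,a)$ in an episode played with $\pi$. For a measure $\nu$ on state-action pairs, $\nu(s)$ is its state marginal and $\|q\|_\nu^2=\sum_{s,a}\nu(s,a)q(s,a)^2$. Given features $\phi(s,a)\in\R^p$, we write $\Pi_\nu$ for the least-squares projection onto the functions $\phi^\top\theta$ in this norm. The canonical basis of $\R^p$ is $e_0,\dots,e_{p-1}$. Since $\pi$ denotes policies, we write $\varpi=3.14\ldots$

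An \emph{$(L,p)$-instance} is such an MDP, with features in $\R^p$, that satisfies two conditions. Every episode has at most $L$ steps, whatever the actions. The features are \emph{non-degenerate}: $\sum_{s,a}d_\pi(s,a)\phi(s,a)\phi(s,a)^\top$ is invertible for every policy $\pi$. No quantitative bound on the conditioning is imposed.

\section{Linearizing DCPI}\label{sec:model}

DCPI fits its critic to one-step targets, fits its actor to the mixture, and then refreshes both target networks~\cite[Alg.~1]{dcpi}. We count one refresh as one iteration.

\paragraph{The buffer} At iteration $k$, the agent plays $\pi_k^\varepsilon$. The buffer holds equally many episodes from each of the last $W\geq1$ iterations. Its expected content is proportional to
\[
\nu_k=\frac1W\sum_{i=0}^{W-1}d_{k-i},\qquad\text{where } d_k=d_{\pi_k^\varepsilon}.
\]
The case $W=1$ corresponds to fresh data.

\paragraph{The updates} We minimize both losses exactly and in expectation, with an unrestricted actor and a linear critic $q_k=\phi^\top\theta_k$. For rates $\alpha_k\in[0,1]$ and $k\geq1$, this gives
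\begin{equation}\label{eq:scheme}
\begin{cases}
\pi_k=(1-\alpha_k)\pi_{k-1}+\alpha_k\,\gr q_{k-1}\\
q_k=\Pi_{\nu_k}T_{\pi_k}q_{k-1}.
\end{cases}
\end{equation}
The initial condition of a run consists of $\theta_0$ and of the policies $\pi_0,\dots,\pi_{1-W}$ that filled the buffer.

\paragraph{Matrix form} Define
\[
\Sigma_k=\sum_{s,a}\nu_k\,\phi\,\phi^\top,\qquad C_k=\gamma\sum_{s,a}\nu_k\,\phi\,(P_{\pi_k}\phi)^\top,\qquad K_k=\Sigma_k^{-1}C_k .
\]
When rewards are zero, the critic update reads $\theta_k=K_k\theta_{k-1}$.

\section{Locating the critical rate}\label{sec:rate}

If the policy is frozen, the critic update is Lipschitz with constant $\gamma/\sqrt{1-\varepsilon}$ in the norm of the data. It is therefore a contraction when
\[
\lambda=\ln\frac{1-\varepsilon}{\gamma^2}>0 .
\]
When the policy moves, the norm moves too, and this can undo the contraction.

\subsection{Rates that are safe}

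A mixture can multiply the weight of a rare state by a huge factor in one iteration. However, it always keeps a fraction $(1-\alpha)^L$ of every weight. Since $\det\Sigma_k$ is bounded, repeated growth in one direction has to be paid for by shrinkage in the $p-1$ others, and shrinkage is slow.

\begin{theorem}\label{th:safe}
Let $\alpha\in[0,1)$, and define
\[
\xi=\alpha\sum_{i=1}^{W-1}i\,(1-\alpha)^{-iL},\qquad
\rho=\left(\frac{\gamma^2}{1-\varepsilon}\cdot\frac{1+\xi}{(1-\alpha)^{(p-1)L}}\right)^{1/2}.
\]
If $\rho<1$, then on every $(L,p)$-instance, every run of~\eqref{eq:scheme} with $\alpha_k\leq\alpha$ for all large $k$ satisfies $\sup_k\|q_k\|_\infty<\infty$. If moreover $r=0$, then $\|q_k\|_\infty=\mathcal{O}(\rho^k)$.
\end{theorem}

The rates may be adaptive. Note that $\xi=0$ with fresh data.

\subsection{Rates that are not}

The argument above looks pessimistic. For it to be tight, $p-1$ directions must shrink at full speed, the critic must lie in the remaining one, and the regression must lose almost nothing. All this must be sustained by the critic's own greedy policies. Our main result is that it can be.

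\begin{theorem}\label{th:unsafe}
Let $p\geq2$, $W\geq1$ and $\alpha\in(0,1)$. Suppose that some integer $3\leq\ell<L$ satisfies
\begin{equation}\label{eq:unsafe}
\frac{\gamma^2}{1-\varepsilon}\cdot\frac{\cos^2(\varpi/\ell)}{(1-\alpha)^{(p-1)(L-\ell)}}>1 .
\end{equation}
Then there are an $(L,p)$-instance with zero rewards and a non-empty open set of initial conditions from which, under the constant rate $\alpha$, $\|q_k\|_\infty$ grows exponentially. Along these runs the greedy action is always unique.
\end{theorem}

All true value functions of this instance are zero, so the features represent them exactly.

\subsection{The speed/stability trade-off}

Let $\alpha_\star$ be the supremum of the $\alpha\in[0,1)$ such that every run with rates at most $\alpha$, on every $(L,p)$-instance, has a bounded critic.

\begin{corollary}\label{cor}
Fix $p\geq2$, $W\geq1$, $\gamma\in(0,1)$ and $0\leq\varepsilon<1-\gamma^2$. Then
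\[
\lim_{L\to\infty}L\,\alpha_\star=\frac{\lambda}{p-1}.
\]
For $W=1$ and all integers $3\leq\ell<L$, we also have
\begin{equation}\label{eq:finite}
\frac{\lambda}{(p-1)L}\;\leq\;-\ln(1-\alpha_\star)\;\leq\;\frac{\lambda-2\ln\cos(\varpi/\ell)}{(p-1)(L-\ell)},
\end{equation}
and the upper bound holds for every $W$.
\end{corollary}

\begin{proof}
Take $\alpha=c/L$ and $\ell=\lceil\sqrt L\rceil$. As $L\to\infty$, we have $\xi\to0$, and both $\rho^2$ and the left side of~\eqref{eq:unsafe} tend to $e^{(p-1)c-\lambda}$. For large $L$, Thm.~\ref{th:safe} thus applies if $c<\lambda/(p-1)$, and Thm.~\ref{th:unsafe} applies if $c>\lambda/(p-1)$. Taking logarithms in the two conditions gives~\eqref{eq:finite}.
\end{proof}

\paragraph{Orders of magnitude} The Cartpole experiments of~\cite{dcpi} use $\gamma=0.99$, $\varepsilon=0.01$ and $L=500$. With these values, $W=1$ and $\ell=100$, Eq.~\eqref{eq:finite} gives
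\[
2.0\cdot10^{-5}\leq(p-1)\,\alpha_\star\leq2.8\cdot10^{-5}.
\]
The smallest constant rate tested there is $10^{-3}$. Even with two linear features, no guarantee based on these parameters alone can cover that rate, whatever the buffer length.

\paragraph{The cost in speed} With rates at most $\alpha_\star$, we have $\pi_k\geq(1-\alpha_\star)^k\pi_0$. Halving the probability of a bad action then takes at least $(\ln2+o(1))(p-1)L/\lambda$ iterations, however easy the problem is.

\paragraph{Mixtures and small steps} Thm.~\ref{th:safe} uses more than the closeness of consecutive policies. Consider the trust-region actor that, in each state, maximizes $\sum_a\pi(a|s)q_{k-1}(s,a)$ within total variation distance $\alpha$ of $\pi_{k-1}(\cdot|s)$. Its steps obey the same bound as those of the mixture, yet no radius is safe.

\begin{proposition}\label{prop:tv}
Let $W=1$ and $\varepsilon=0$, and replace the mixture in~\eqref{eq:scheme} by this trust-region step. For all $\alpha,\gamma\in(0,1)$, there is a $(4,2)$-instance with a run on which $\|q_k\|_\infty$ grows exponentially.
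\end{proposition}

\section{Adapting the mixture rate}\label{sec:adapt}

An adaptive rule could hope to exceed $\alpha_\star$ most of the time, and to slow down when the critic starts to grow. The rule used on Atari in~\cite{dcpi} is the Adamax rate. Let $A_k(s)=\max_aq_k(s,a)-\sum_a\pi_k(a|s)q_k(s,a)$, and let $\bar A_k$ be its mean under the normalized measure $\nu_k$. Updated once per iteration from $m_{-1}=M_{-1}=0$, the rule is
\begin{equation}\label{eq:adx}
\begin{cases}
m_k=\beta_1m_{k-1}+(1-\beta_1)\bar A_k\\
M_k=\max\big(\beta_2M_{k-1},\max_sA_k(s)\big)
\end{cases},\qquad
\alpha_{k+1}=\min\Big(1,\alpha_0\frac{m_k}{M_k}\Big),
\end{equation}
with hyperparameters $\alpha_0\in(0,1]$ and $\beta_1,\beta_2\in(0,1)$. Our second example needs longer episodes than the first. In exchange, it has two actions, starts from the uniform policy, and does not depend on the precise rates.

\begin{theorem}\label{th:adapt}
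Let $W=1$, $\gamma\in(0,1)$, $\varepsilon\in[0,1)$ and $\alpha\in(0,\frac12]$, and set
\[
n=\left\lceil\frac{\ln(16/(\alpha\gamma^2))}{(1-\varepsilon)^2\alpha^4}\right\rceil .
\]
There is a $(2n+2,2)$-instance with two actions and zero rewards on which, from the uniform policy, $\|q_k\|_\infty$ grows exponentially in both of the following cases.
\begin{enumerate}
\item The rates are any sequence in $[\alpha,1]$, and $\theta_0(0)>0\geq\theta_0(1)$.
\item The rates follow~\eqref{eq:adx} with $\alpha_0\beta_1(1-\beta_1)\geq4\alpha$, and $\theta_0=e_0$.
\end{enumerate}
\end{theorem}

With fresh data, every choice of hyperparameters in~\eqref{eq:adx} thus diverges on some instance. In contrast, when $\lambda>0$, Thm.~\ref{th:safe} shows that any schedule with $\alpha_k\to0$ is safe on all instances.

Divergence can also harm the policy. In Appx.~\ref{app:adapt}, we add rewards and a third feature to the first case. Every $q_\pi$ remains exactly representable, and yet the actor is asymptotically no better than the uniform policy.

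\section{Related work and discussion}

The classic divergence examples~\cite{baird,tvr96} fit the critic under a fixed distribution that does not match the policy. Our examples reuse the gadget of Tsitsiklis and Van Roy~\cite{tvr96}, in which a small feature is followed by a large one. When $\lambda>0$, however, freezing the policy at any iteration would make our runs converge, by the on-policy contraction argument of~\cite{tvr97}. Fairbank and Alonso~\cite{fairbank} obtain divergence under greedy policies with continuous actions. Recent switching-system analyses of linear Q-learning and of target networks~\cite{leelim,lee} keep the sampling distribution fixed.

When the data follow the policy, de Farias and Van Roy~\cite{defarias} study the fixed points of the projected update. Incremental SARSA and Q-learning are known to approach a bounded region under various conditions~\cite{gordon,zhang,meyn,liu}. These methods take small gradient steps, whereas DCPI completes a regression between policy updates. Perkins and Precup~\cite{perkins} prove convergence for complete evaluation and an improvement operator with a small, problem-dependent Lipschitz constant. Eshwar et al.~\cite{eshwar} extend guarantees of CPI to function approximation by replacing the regression with a constrained program. None of these works gives a critical mixture rate.

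Our stability proof builds on two known ideas. One is that a mixture follows the old policy for $t$ steps with probability $(1-\alpha)^t$~\cite{kakade}. The other is the comparison of quadratic forms through determinants, used for linear bandits~\cite{abbasi}. A generic argument for slowly varying systems~\cite{desoer} would give a safe rate that depends on the conditioning of the features. Thm.~\ref{th:safe} removes this dependence, and Prop.~\ref{prop:tv} shows that small steps alone cannot.

Our results do not contradict the error bound conjectured in~\cite{dcpi}. That bound takes the regression errors as given, and in our examples they grow with the critic.

The analysis has several limits. Thm.~\ref{th:safe} gives boundedness, with an instance-dependent bound, and says nothing about the quality of the policy. It needs the data to come from the actor, so it does not cover the Atari variant of~\cite{dcpi}, which acts $\varepsilon$-greedily with respect to the critic. The instance of Thm.~\ref{th:unsafe} has many actions and badly scaled features, and better-behaved problems may tolerate larger rates. Finally, we have no divergence example for the ``CPI rate'' of~\cite{dcpi}, which divides by $\|q_k\|_\infty$.

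\section{Conclusion}

For an idealized DCPI with a linear critic and $\varepsilon<1-\gamma^2$, we identified the worst-case critical mixture rate for long episodes, including its leading constant. It does not depend on the length of the buffer, as long as that length is fixed. With fresh data, the Adamax rate does not prevent divergence. It remains open whether some adaptive rule can be safe on all instances and still fast on easy ones.

\begin{thebibliography}{99}\small
\bibitem{abbasi} Abbasi-Yadkori, Y.; P\'al, D.; and Szepesv\'ari, C. 2011. Improved algorithms for linear stochastic bandits. In \emph{NIPS}.
\bibitem{baird} Baird, L. 1995. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}.
\bibitem{defarias} de Farias, D.~P., and Van Roy, B. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. \emph{Journal of Optimization Theory and Applications} 105.
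\bibitem{desoer} Desoer, C.~A. 1970. Slowly varying discrete system $x_{i+1}=A_ix_i$. \emph{Electronics Letters} 6.
\bibitem{eshwar} Eshwar, S.~R.; Thoppe, G.; Barua, A.; Gopalan, A.; and Dalal, G. 2026. Monotone and conservative policy iteration beyond the tabular case. In \emph{AISTATS}. arXiv:2506.07134.
\bibitem{fairbank} Fairbank, M., and Alonso, E. 2012. The divergence of reinforcement learning algorithms with value-iteration and function approximation. In \emph{IJCNN}.
\bibitem{gordon} Gordon, G.~J. 2000. Reinforcement learning with function approximation converges to a region. In \emph{NIPS}.
\bibitem{kakade} Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In \emph{ICML}.
\bibitem{lee} Lee, D. 2026. Target updates may stabilize linear Q-learning: Periodic and soft dynamics. arXiv:2606.02645.
\bibitem{leelim} Lee, D., and Lim, H.-D. 2026. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021.
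\bibitem{liu} Liu, X.; Xie, Z.; and Zhang, S. 2025. Linear $Q$-learning does not diverge in $L^2$: Convergence rates to a bounded set. In \emph{ICML}.
\bibitem{meyn} Meyn, S. 2024. The projected Bellman equation in reinforcement learning. \emph{IEEE Transactions on Automatic Control}.
\bibitem{perkins} Perkins, T.~J., and Precup, D. 2002. A convergent form of approximate policy iteration. In \emph{NIPS}.
\bibitem{tvr96} Tsitsiklis, J.~N., and Van Roy, B. 1996. Feature-based methods for large scale dynamic programming. \emph{Machine Learning} 22.
\bibitem{tvr97} Tsitsiklis, J.~N., and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control} 42.
\bibitem{dcpi} Vieillard, N.; Pietquin, O.; and Geist, M. 2020. Deep conservative policy iteration. In \emph{AAAI}. arXiv:1906.09784.
\bibitem{zhang} Zhang, S.; Tachet des Combes, R.; and Laroche, R. 2023. On the convergence of SARSA with linear function approximation. In \emph{ICML}.
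\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:safe}}

Throughout, $k\geq W$ is large enough that $\alpha_k,\dots,\alpha_{k-W+1}\leq\alpha$. Whenever $\alpha_j\leq\alpha$, we have
\[
\pi_j^\varepsilon=(1-\alpha_j)\pi_{j-1}^\varepsilon+\alpha_j(\gr q_{j-1})^\varepsilon\geq(1-\alpha)\pi_{j-1}^\varepsilon .
\]
The probability of a partial episode contains at most $L$ action probabilities. Therefore
\begin{equation}\label{eq:dom}
d_j\geq(1-\alpha)^Ld_{j-1},\qquad\text{and so}\qquad\Sigma_k\succeq(1-\alpha)^L\Sigma_{k-1}.
\end{equation}

\begin{lemma}\label{lem:backup}
For every function $f$, $\|P_{\pi_k}f\|_{\nu_k}^2\leq\frac{1+\xi}{1-\varepsilon}\|f\|_{\nu_k}^2$.
\end{lemma}

\begin{proof}
Visit counts satisfy $\sum_{s,a}\nu_k(s,a)P(s'|s,a)=\nu_k(s')-\mu(s')\leq\nu_k(s')$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:flow}
\|P_{\pi_k}f\|_{\nu_k}^2\leq\sum_s\nu_k(s)\Big(\sum_a\pi_k(a|s)f(s,a)\Big)^2 .
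\end{equation}
Fix $s$ with $\nu_k(s)>0$, and omit it from the policies. Define
\[
\omega_i=\frac{d_{k-i}(s)}{W\nu_k(s)},\qquad\tilde\pi=\sum_{i=0}^{W-1}\omega_i\pi_{k-i}.
\]
The $\omega_i$ sum to one, and $\nu_k(s,a)\geq(1-\varepsilon)\nu_k(s)\tilde\pi(a)$. By~\eqref{eq:dom}, $\omega_i\leq(1-\alpha)^{-iL}\omega_0$, and in particular $\omega_0>0$. We have $\pi_k\leq\tilde\pi/\omega_0$, and the total variation distance between $\pi_k$ and $\pi_{k-i}$ is at most $i\alpha$. Summing over the support of $\tilde\pi$,
\[
\sum_a\frac{\pi_k(a)^2}{\tilde\pi(a)}
=1+\sum_a\frac{\pi_k(a)}{\tilde\pi(a)}\big(\pi_k(a)-\tilde\pi(a)\big)
\leq1+\frac1{\omega_0}\sum_i\omega_i\,i\alpha\leq1+\xi .
\]
Cauchy--Schwarz now gives $(\sum_a\pi_k(a)f(s,a))^2\leq(1+\xi)\sum_a\tilde\pi(a)f(s,a)^2$. Substituting in~\eqref{eq:flow} proves the claim.
\end{proof}

\begin{lemma}\label{lem:det}
We have $\Sigma_k\preceq(1-\alpha)^{-(p-1)L}\,\frac{\det\Sigma_k}{\det\Sigma_{k-1}}\,\Sigma_{k-1}$.
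\end{lemma}

\begin{proof}
By~\eqref{eq:dom}, the $p$ eigenvalues of $\Sigma_{k-1}^{-1/2}\Sigma_k\Sigma_{k-1}^{-1/2}$ are at least $(1-\alpha)^L$. Their product is the ratio of determinants. Dividing it by the $p-1$ smallest ones bounds the largest.
\end{proof}

The set of policies is compact and $d_\pi$ is continuous in $\pi$. Non-degeneracy thus gives constants $0<\sigma\leq\sigma'$ with $\sigma I\preceq\Sigma_k\preceq\sigma'I$ for all $k$. The projection is non-expansive and $\nu_k$ has mass at most $L$, so Lemma~\ref{lem:backup} yields
\[
\|q_k\|_{\nu_k}\leq R\sqrt L+\gamma\sqrt{\frac{1+\xi}{1-\varepsilon}}\;\|q_{k-1}\|_{\nu_k}.
\]
Let $V_k=\|q_k\|_{\nu_k}/\sqrt{\det\Sigma_k}$. Applying Lemma~\ref{lem:det} to $\|q_{k-1}\|_{\nu_k}^2=\theta_{k-1}^\top\Sigma_k\theta_{k-1}$, we obtain
\[
V_k\leq R\sqrt L\,\sigma^{-p/2}+\rho\,V_{k-1}.
\]
Hence $V_k$ is bounded, and it is $\mathcal{O}(\rho^k)$ if $r=0$. The same holds for $\theta_k$, since $\|\theta_k\|_2\leq\sigma^{-1/2}(\sigma')^{p/2}V_k$.\qed

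\section{Proof of Theorem~\ref{th:unsafe}}

We first prescribe a periodic sequence of policies, and show that it makes the critic grow. We then arrange for the direction of $\theta_k$ to reveal the position of $k$ in the period. Last, we add small features that read this direction and make the prescribed action greedy.

\subsection{The instance}

Let $n=L-\ell$ and $\rho_0=\gamma/\sqrt{1-\varepsilon}$. By~\eqref{eq:unsafe}, we can fix $\iota>0$ such that
\begin{equation}\label{eq:g}
g=\frac{\rho_0\cos(\varpi/\ell)}{1+\iota}\qquad\text{satisfies}\qquad g^2(1-\alpha)^{-(p-1)n}>1 .
\end{equation}
The other parameters are chosen below in this order: $B$ and $b$, then $f$, then $\tau$, and finally $\delta$ and $D$. Indices $j$ are taken modulo $p$.

\paragraph{Actions} There are $N=pB>W$ \emph{clock actions} $a\in\{0,\dots,N-1\}$, identified with $\Z_N$. The \emph{type} of $a$ is $\lfloor a/B\rfloor$. There are also $D$ identical \emph{quit actions}, which end the episode.

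\paragraph{States} For each $j$, there are three groups of states. We describe them together with \emph{base features} $\psi$. All rewards are zero.
\begin{itemize}
\item \emph{Corridor $j$} is a line of $n$ states with $\psi=0$. A clock action of type $j$ moves forward, and any other action ends the episode. The corridor opens onto room $j$.
\item \emph{Room $j$} is a line of states $t=0,\dots,\ell-1$. Every clock action moves forward, and the episode ends after the last state. Let $h_t=\sin(\varpi t/\ell)$. Clock actions have $\psi=b\,e_{j+1}$ at $t=0$, and $\psi=h_t(1-\varepsilon)^{-t/2}e_j$ at $t\geq1$. Quit actions have $\psi=0$.
\item The \emph{tag states} $s_j$ and $s'_j$ have $\psi=e_j$ for all actions. If $j\neq0$, a clock action at $s_j$ leads to $s'_i$ with $i$ uniform. At $s_0$, clock action $a$ does the same with probability $f(a)\in(0,1)$, and ends the episode otherwise. The episode ends after $s'_i$.
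\end{itemize}
An episode draws $j$ uniformly. It starts at $s_j$ with probability $\tau$, and at the entrance of corridor $j$ otherwise. It has at most $n+\ell=L$ steps.

\paragraph{Reference policies} For $k\in\Z$, let $\pi_k$ play clock action $a$, in every state, with probability
\[
\pi_k(a)=\frac{\alpha\,(1-\alpha)^{(k-1-a)\bmod N}}{1-(1-\alpha)^N}.
\]
These probabilities sum to one. Writing $\mathbf{1}_k$ for the point mass at $k\bmod N$, we have
\begin{equation}\label{eq:ref}
\pi_{k+1}=(1-\alpha)\pi_k+\alpha\mathbf{1}_k,\qquad\pi_{k+1}(a+1)=\pi_k(a).
\end{equation}
In the next two subsections, we compute $\Sigma_k$ and $C_k$ for these policies in a \emph{limit model}. In this model the features are $\psi$, and exploration always picks a quit action, as it does in the limit $D\to\infty$. All matrices are $N$-periodic in $k$.

\subsection{Making the critic grow}

We start with $\tau=0$. Let $x_k(j)$ be the probability under $\pi_k$ of an action of type $j$, and define
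\[
w_k(j)=\frac{(1-\varepsilon)^{n+1}}{pW}\sum_{i=0}^{W-1}x_{k-i}(j)^n .
\]
Under $\nu_k$, the clock actions at state $t$ of room $j$ have total weight $(1-\varepsilon)^tw_k(j)$. We use the identities $\sum_{t=1}^{\ell-1}h_t^2=\frac\ell2$ and $\sum_{t=1}^{\ell-2}h_th_{t+1}=\frac\ell2\cos(\varpi/\ell)$. They show that the non-zero entries of the two moment matrices are
\begin{align*}
\Sigma^{\rm room}_k(j,j)&=\tfrac\ell2\,w_k(j)+b^2w_k(j-1),\\
C^{\rm room}_k(j,j)&=\rho_0\cos(\varpi/\ell)\,\tfrac\ell2\,w_k(j),\\
C^{\rm room}_k(j+1,j)&=\rho_0\,b\,h_1\,w_k(j).
\end{align*}

Let $\Gamma=\max_{k,j}w_k(j)/w_k(j+1)$. By~\eqref{eq:ref}, $w_{k+B}(j+1)=w_k(j)$. So there is a $k_0$ such that the maximum is attained at $(k_0+jB,j)$ for every $j$. The definition of $\pi_B$ gives $x_B(1)=(1-\alpha)^{(p-1)B}x_B(0)$, and~\eqref{eq:ref} gives $x_{B-i}(1)\leq(1-\alpha)^{-i}x_B(1)$. Keeping only the term $i=0$ in $w_B(0)$, we get
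\begin{equation}\label{eq:Gamma}
\Gamma\geq\frac{w_B(0)}{w_B(1)}\geq\frac{(1-\alpha)^{nW}}{W}\,(1-\alpha)^{-(p-1)nB}.
\end{equation}

Set $b=\sqrt{\iota\ell/(2\Gamma)}$. Then $\Sigma_k^{\rm room}(j,j)\leq(1+\iota)\frac\ell2w_k(j)$ for all $k$ and $j$. The matrix $K_k$ is therefore non-negative, and
\[
K_k(j,j)\geq g,\qquad K_{k_0+jB}(j+1,j)\geq c\sqrt\Gamma,\qquad\text{with } c=\frac{\rho_0h_1\sqrt{2\iota/\ell}}{1+\iota}.
\]
Expand the $(0,0)$ entry of $K_{k_0+N-1}\cdots K_{k_0}$ as a sum over paths of indices. One path moves from $j$ to $j+1$ at time $k_0+jB$, and stays in place at all other times. It contributes at least $(c\sqrt\Gamma\,g^{B-1})^p$. By~\eqref{eq:g} and~\eqref{eq:Gamma}, this tends to infinity with $B$. We fix $B>W$ such that it exceeds $1$.

The spectral radius of a non-negative matrix is at least any of its diagonal entries, and that of a product is invariant under cyclic permutation of the factors. So for $\tau=0$, the matrix $K_N\cdots K_1$ has spectral radius larger than $1$.

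\subsection{Encoding time in the critic}

Let $\bar\pi_k=\frac1W\sum_{i=0}^{W-1}\pi_{k-i}$. By~\eqref{eq:ref}, $\bar\pi_{k+1}$ is the cyclic shift of $\bar\pi_k$. Hence $\bar\pi_k$ determines $\bar\pi_{k+1}-(1-\alpha)\bar\pi_k$, whose support is the arc $\{k-W+1,\dots,k\}$. As $W<N$, this arc determines $k\bmod N$. The vectors $\bar\pi_1,\dots,\bar\pi_N$ are thus distinct. Choosing $f\in(0,1)^N$ outside finitely many hyperplanes makes the numbers $F_k=\sum_a\bar\pi_k(a)f(a)$ distinct for $k=1,\dots,N$.

For $\tau=1$, the moment matrices are
\[
\Sigma_k^{\rm tag}=\frac1p\Big(1+\frac{(1-\varepsilon)(F_k+p-1)}p\Big)I,\qquad
C_k^{\rm tag}=\frac{\gamma(1-\varepsilon)}{p^2}\,(F_k,1,\dots,1)^\top(1,\dots,1).
\]
For general $\tau$, we have
\[
K_k(\tau)=\big((1-\tau)\Sigma_k^{\rm room}+\tau\Sigma_k^{\rm tag}\big)^{-1}\big((1-\tau)C_k^{\rm room}+\tau C_k^{\rm tag}\big).
\]
The inverted matrix is diagonal with a positive diagonal. So $K_k(\tau)$ is rational in $\tau$, has no pole in $[0,1]$, and has positive entries when $\tau>0$.

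For $\tau\in(0,1]$, the Perron--Frobenius theorem states that the spectral radius $\Lambda(\tau)$ of $K_N(\tau)\cdots K_1(\tau)$ is a simple eigenvalue with a positive eigenvector $z_0(\tau)$. We normalize it to have sum one. Since the eigenvalue is simple, $z_0$ is analytic on $(0,1)$ and continuous at $1$. Let $z_k=K_k\cdots K_1z_0$, so that $z_{k+N}=\Lambda z_k$.

At $\tau=1$, the ratio $z_k(0)/z_k(1)$ of the first two coordinates equals $F_k$ for $k=1,\dots,N$. The difference of two of these $N$ ratios is therefore an analytic function of $\tau$ that is not identically zero, and it has at most countably many zeros in $(0,1)$. By continuity of the spectral radius, $\Lambda(\tau)>1$ for all small $\tau$. We can thus fix $\tau\in(0,1)$ such that $\Lambda(\tau)>1$ and the positive unit vectors
\[
u_k=z_k/\|z_k\|_2,\qquad k\in\Z_N,
\]
are pairwise distinct.

\subsection{Closing the loop}

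The actual features are $\phi(s,a)=\psi(s,a)+\delta u_a$ for clock actions, and $\phi=\psi$ for quit actions, with $\delta>0$.

\paragraph{Greedy actions} In each state, all clock actions share one base feature, which is coordinate-wise at least that of the quit actions. For $\theta$ with positive coordinates, the greedy actions are therefore the clock actions that maximize $u_a^\top\theta$. The unique greedy action is $k$, in every state, on the open cone
\[
U_k=\{\theta>0:\ u_k^\top\theta>u_a^\top\theta\ \text{ for all } a\in\Z_N\setminus\{k\}\}.
\]
This cone does not depend on $\delta$ or $D$. It contains $z_k$, because the $u_a$ are distinct unit vectors.

\paragraph{Non-degeneracy} Under any policy $\pi$, the visits to the states $s_j$ alone give
\[
\|\phi^\top\theta\|_{d_\pi}^2\geq\frac\tau p\sum_j\Big(\frac{\theta(j)^2}2-\delta^2\|\theta\|_2^2\Big)=\frac\tau p\Big(\frac12-p\delta^2\Big)\|\theta\|_2^2 .
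\]
So we have an $(L,p)$-instance as soon as $\delta^2<1/(2p)$.

\paragraph{A diverging run} Let $\tilde K_k$ be the matrices of the actual instance under the reference policies. Their moments depend continuously on $\delta$ and on the probability $N/(N+D)$ that exploration picks a clock action. Hence $\tilde K_k\to K_k(\tau)$ as $\delta\to0$ and $D\to\infty$.

By continuity of the Perron eigenvalue and eigenvector, we can fix $\delta$ and $D$ with three properties. Every $\tilde K_k$ has positive entries. The product $\tilde K_N\cdots\tilde K_1$ has a positive eigenvector $\tilde z_0$ with eigenvalue $\tilde\Lambda>1$. The vectors $\tilde z_k=\tilde K_k\cdots\tilde K_1\tilde z_0$ lie in $U_k$ for $0\leq k<N$, and hence for all $k\geq0$.

Start~\eqref{eq:scheme} from $\theta_0=\tilde z_0$ and the reference policies. If $\theta_k=\tilde z_k$, then $\gr q_k=\mathbf{1}_k$. By~\eqref{eq:ref}, the next policy is the reference policy $\pi_{k+1}$, and so $\theta_{k+1}=\tilde z_{k+1}$. By induction, $\theta_{k+N}=\tilde\Lambda\theta_k$ for all $k\geq0$. By non-degeneracy, $\|q_k\|_\infty$ grows exponentially as well.

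\paragraph{Nearby runs} Perturb $\theta_0$ and the initial policies by at most $\zeta$. As long as the greedy actions are those of the reference run, the $k$-th policy is within $\mathcal{O}(\zeta(1-\alpha)^k)$ of its reference. The iteration matrix is a smooth function of the last $W$ policies, and the $N$ reference matrices have positive entries. Each entry of $\tilde K_k$ is thus multiplied by $1+\mathcal{O}(\zeta(1-\alpha)^k)$.

These relative errors are summable. By positivity, each coordinate of $\theta_k$ equals that of $\tilde z_k$ times $1+\mathcal{O}(\zeta)$, uniformly in $k$. For small $\zeta$ this keeps $\theta_k$ in $U_k$, so the next greedy action is again that of the reference run. By induction, the perturbed run diverges too.\qed

\section{Proof of Proposition~\ref{prop:tv}}

There are two actions and no rewards. Let $b=\gamma/2$ and $\delta^2=\alpha b^2/2$. With probability $\frac12$, the episode starts in a decision state where action $a\in\{0,1\}$ has feature $\delta e_a$. Action $1$ ends the episode. Action $0$ leads through three states with features $0$, $be_1$ and $e_0$. With probability $\frac12$, the episode instead goes through two states with features $\delta be_0$ and $\delta e_1$, which ensures non-degeneracy. Actions matter only in the decision state.

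Let $x_k$ be the probability of action $0$ there. The critic update is
\[
\theta_k(0)=\frac{\gamma\delta^2b}{x_k(1+\delta^2)+\delta^2b^2}\,\theta_{k-1}(1),\qquad
\theta_k(1)=\frac{\gamma x_kb}{x_kb^2+(2-x_k)\delta^2}\,\theta_{k-1}(0).
\]
Start from $x_0=0$ and $\theta_0=e_0$. Then $x_1=\alpha$, and $\theta_1=ce_1$ with $c\geq\gamma/(2b)=1$. Next, $x_2=0$ and $\theta_2=(\gamma/b)ce_0=2ce_0$. The cycle repeats, and the critic at least doubles every two iterations.\qed

\section{Proof of Theorem~\ref{th:adapt}}\label{app:adapt}

\paragraph{The instance} Let $\Delta=(1-\varepsilon)\alpha^2$, $t=2\Delta$ and $\delta^2=e^{-tn}/(n+1)$. An episode visits $n$ decision states, each followed by a blank state. In a decision state, action $a\in\{0,1\}$ has feature $\delta e_a$. Blank states have feature $0$. The state records the time and the number $X$ of decisions so far in which action $0$ was played.

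The episode ends with two states whose features are $e^{tX/2}e_0$ and $e^{-tX/2}e_1$, visited in a uniformly random order. These two states make the features non-degenerate. Actions matter only in decision states.

\paragraph{The recursion} All decision states have the same features, so they keep the same policy. Let $y_k$ be the probability of action $0$ there under $\pi_k^\varepsilon$. The final count $X$ is then binomial with parameters $n$ and $y_k$, and
\[
\Sigma_k=\diag\big(\E e^{tX}+n\delta^2y_k,\ \E e^{-tX}+n\delta^2(1-y_k)\big),\qquad
C_k=\frac\gamma2\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Each iteration swaps the two coordinates of $\theta$ and multiplies them by positive numbers. Thus $c_k=\theta_k(k\bmod2)$ is positive, the other coordinate is non-positive, and the greedy action for $q_k$ in decision states is $k\bmod2$.

We have $(n+1)\delta^2\leq\E e^{\pm tX}$, and Hoeffding's lemma gives $\E e^{\pm tX}\leq\exp(\pm nty_k+nt^2/8)$. Hence
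\[
\frac{c_k}{c_{k-1}}\geq\frac\gamma4\exp\Big((-1)^{k+1}nty_k-\frac{nt^2}8\Big).
\]
Let $x_k$ be the probability that $\pi_k$ gives to the action other than $k\bmod2$. For $k\geq1$, that action was greedy for $q_{k-1}$, so $x_k\geq\alpha_k$. Moreover, $(-1)^k(y_{k+1}-y_k)=(1-\varepsilon)\alpha_{k+1}x_k$. If $k\geq1$ and $\alpha_k,\alpha_{k+1}\geq\alpha$, this is at least $\Delta$, and so
\begin{equation}\label{eq:two}
\frac{c_{k+1}}{c_{k-1}}\geq\frac{\gamma^2}{16}\exp\Big(nt\Delta-\frac{nt^2}4\Big)=\frac{\gamma^2}{16}e^{n\Delta^2}\geq\frac1\alpha\geq2 .
\end{equation}
This proves the first case.

\paragraph{The Adamax rate} With $\theta_0=e_0$, the second of these coordinates is always zero. The advantage $A_k(s)$ equals $a_k=\delta c_kx_k>0$ in decision states, and $0$ elsewhere. Hence $\bar A_k=\frac n{2n+2}a_k\geq a_k/4$. Set $a_{-1}=0$.

We show by induction that all rates are at least $\alpha$. Let $k\geq0$, and assume $\alpha_1,\dots,\alpha_k\geq\alpha$. For $2\leq j\leq k$, Eq.~\eqref{eq:two} and $x_j\geq\alpha$ give $a_j\geq\delta c_{j-2}\geq a_{j-2}$. Therefore
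\[
M_k\leq\max_{j\leq k}a_j=\max(a_k,a_{k-1}),\qquad
m_k\geq\frac{1-\beta_1}4(a_k+\beta_1a_{k-1})\geq\frac{\beta_1(1-\beta_1)}4M_k .
\]
It follows that $\alpha_{k+1}\geq\alpha$. The second case thus reduces to the first.\qed

\paragraph{Adding rewards} We finally prove the claim made at the end of Sec.~\ref{sec:adapt}. Add a third feature and three one-step states $s_0,s_1,s_2$, and make the four start states equally likely. In $s_j$ for $j\in\{0,1\}$, action $0$ has reward $1$ and feature $e_2$, while action $1$ has reward $0$ and feature $\delta e_j$. In $s_2$, both actions have reward $1$ and feature $e_2$. For every policy $\pi$, we then have $q_\pi=r=\phi^\top e_2$.

The matrix $\Sigma_k$ remains diagonal, and $\theta_k(2)=1$ for $k\geq1$. Up to the common factor $\frac14$, its first two entries increase by at most $\delta^2$. Our choice of $\delta$ leaves room for this, so~\eqref{eq:two} still holds in the first case of the theorem.

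For large $k$ we have $\delta c_k>1$. The greedy action is then wrong in $s_{k\bmod2}$ and right in the other of $s_0,s_1$. As the rates are at least $\alpha$, this gives $\pi_k(1|s_0)+\pi_k(1|s_1)\to1$. The expected return of $\pi_k$ tends to $\frac12$, which is that of the uniform policy, while the optimal return is $\frac34$.

\end{document}
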